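# The Optimum Error Nonlinearity of an Adaptive Filter from the Orthogonality Principle

Claude

*Autonomous unpublished manuscript*

Al-Naffouri and Sayed identified the score $-p_e'/p_e$ of the estimation error as the nonlinearity that minimizes the steady-state mean-square error (MSE) of an adaptive filter. This paper gives a shorter proof under their assumptions: i.i.d. noise independent of the input, a Gaussian a priori error, and asymptotic decorrelation of the input norm from the squared update. As in their work, the optimization runs over positive solutions of the steady-state equation. That equation says that a certain estimate of the a priori error is orthogonal to its own residual. The conditional mean has this property and is a multiple of the score. Hence a scaled score attains any positive lower bound on the MSE, which is the original assertion. Expanding one square shows further that, at each MSE, this nonlinearity alone has the largest adaptation gain. No smoothness of the nonlinearity or of the noise distribution is needed.

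**Keywords and phrases:** adaptive filter, error nonlinearity, steady-state analysis, orthogonality principle, conditional mean, score function.

## 1. INTRODUCTION

Many relatives of the least-mean-squares (LMS) algorithm pass the estimation error $e$ through a function $f$ before updating the weights. LMS itself uses $f[e]=e$, the least-mean-fourth algorithm uses $e^3$, and the sign algorithm uses $\operatorname{sign}[e]$. The main design result of Al-Naffouri and Sayed [1, Theorem 3] (see also [2]) is that, for long filters, the best choice is

$$f_{\rm opt}[e]=-\frac{p_e'[e]}{p_e[e]},\tag{1}$$

where $p_e$ is the probability density function (pdf) of the error. Our purpose is to prove this as directly as possible. The relevant earlier work falls into two groups.

### I. Optimum nonlinearities

*Variational designs.* Douglas and Meng [3] use linearization and the calculus of variations to arrive at the score of the noise pdf. Al-Naffouri, Sayed, and Kailath [4] minimize the mean-square deviation at a fixed rate of convergence. Our constraint on the gain is modeled on theirs.

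*Verification against a lower bound.* The proof in [1] restricts $f$ to be smooth and applies Price's theorem. It then invokes a Cramér–Rao bound $\lambda$ on the MSE, integrates by parts under a decay assumption, and compares two integrals to show that a multiple of (1) attains $\lambda$.

*The information inequality.* In robust estimation, integration by parts and the Cauchy–Schwarz inequality show that the score minimizes $E[f^2]/(E[f'])^2$ [5]. Combined with Price's theorem, this is the shortest route previously known to us for comparing (1) with other smooth nonlinearities.

### II. Updates built from conditional means

The score of a Gaussian convolution is a multiple of a conditional mean. This is Tweedie's formula [6]. It underlies Masreliez's filter [7] and a recent interpretation of score-driven filters [8]. Closest in spirit to our argument is the work of Kinouchi and Caticha on perceptrons [9, 10]. They maximize the instantaneous rate of learning by functional differentiation and find that the best update is a conditional mean.

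### 1.1. The approach of this paper

The ingredients above are not ours. Our contribution is to observe that the steady-state equation of [1] is itself an orthogonality condition, so that the design problem is one of least-squares estimation. Price's theorem, integration by parts, and variational calculus then become unnecessary. No result of [1] is assumed.

(1) Section 2 states the assumptions and the energy relation.

(2) Section 3 records the stability bound of [1], with one constant corrected. It is not used afterwards.

(3) Section 4 derives the steady-state equation.

(4) Section 5.1 proves the main theorem. The rest of Section 5 draws consequences that go beyond [1].

### 1.2. Notation

Data are real. The regressor $\mathbf u_i$ is a row vector, and all other vectors are columns. The input is stationary with $T=\operatorname{Tr}(\mathbf R)=E\|\mathbf u_i\|^2\in(0,\infty)$. The pdf of the Gaussian law $N(0,s)$ is denoted by $\phi_s$.

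## 2. THE FILTER AND ITS ENERGY RELATION

Given data $d(i)=\mathbf u_i\mathbf w^o+v(i)$, a step size $\mu>0$, and a measurable function $f$ that does not vanish almost everywhere, the filter is

$$\mathbf w_{i+1}=\mathbf w_i+\mu f[e(i)]\,\mathbf u_i^{\mathsf T},\qquad e(i)=d(i)-\mathbf u_i\mathbf w_i .\tag{2}$$

Let $\tilde{\mathbf w}_i=\mathbf w^o-\mathbf w_i$ and $e_a(i)=\mathbf u_i\tilde{\mathbf w}_i$, so that $e(i)=e_a(i)+v(i)$. Write

$$D_i=E\|\tilde{\mathbf w}_i\|^2,\qquad s_i=E[e_a^2(i)].$$

Squaring $\tilde{\mathbf w}_{i+1}=\tilde{\mathbf w}_i-\mu f[e(i)]\mathbf u_i^{\mathsf T}$ and averaging gives

$$D_{i+1}-D_i=-2\mu E\big[e_a(i)f[e(i)]\big]+\mu^2E\big[\|\mathbf u_i\|^2f^2[e(i)]\big].\tag{3}$$

This is valid whenever $D_i$ and the last expectation are finite, and in particular whenever $D_i$ and $D_{i+1}$ are finite.

We adopt the assumptions of [1]. They model a long filter and are taken as hypotheses, both there and here.

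**(AN)** The noise is i.i.d. and independent of the input and the initial weights.

**(AG)** The a priori error $e_a(i)$ is zero-mean Gaussian.

**(AU)** As $i\to\infty$, $E[\|\mathbf u_i\|^2f^2[e(i)]]-T\,E[f^2[e(i)]]\to0$.

Let $E_s$ denote expectation when $a\sim N(0,s)$, $v$ is an independent noise sample, and $e=a+v$. By (AN) and (AG), the pair $(e_a(i),v(i))$ is distributed as $(a,v)$ with $s=s_i$. Following [1], define

$$h_G[s]=\frac{E_s[a f[e]]}{s},\qquad h_U[s]=E_s[f^2[e]],\qquad h_C[s]=E_s[f^4[e]].$$

Limits in $s$ will be justified by dominated convergence, using

$$\phi_s\le\sqrt{t/s}\;\phi_t\qquad(0<s\le t).\tag{4}$$

## 3. MEAN-SQUARE STABILITY

This section follows the argument of [1]. Suppose that $s_i\ge\lambda>0$ for all $i$, and that

$$\mu\le\frac{2}{(E\|\mathbf u_i\|^4)^{1/2}}\ \inf_{s\in\Omega}\frac{s\,h_G[s]}{\sqrt{h_C[s]}},\tag{5}$$

where $\Omega$ is either $[\lambda,\infty)$ or $[\lambda,\frac\pi2TD_0]$. If $D_i\le D_0$, then (AG) and the Cauchy–Schwarz inequality give

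$$s_i=\tfrac\pi2\,(E|e_a(i)|)^2\le\tfrac\pi2\,TD_i\le\tfrac\pi2\,TD_0 ,$$

so $s_i\in\Omega$. The last expectation in (3) is at most $(E\|\mathbf u_i\|^4\,h_C[s_i])^{1/2}$, so (5) yields $D_{i+1}\le D_i$. Induction proves the following.

**Theorem 1 (stability).** *Assume (AN), (AG), and $s_i\ge\lambda>0$ for all $i$. Let $D_0$ and $E\|\mathbf u_i\|^4$ be finite, and let $h_C$ be finite on $\Omega$. If (5) holds, then $D_i$ is nonincreasing.*

*Remark.* The bounded interval in [1] has $1/4$ in place of $\pi/2$. That constant comes from [1, (29)], which cannot hold because $E[a^2]\ge(E|a|)^2$. We do not claim the version with $1/4$.

## 4. THE STEADY-STATE EQUATION

Suppose the filter is mean-square stable with MSE $S>0$, meaning that $D_i$ is bounded and $s_i\to S$. Suppose also that $h_U[t]<\infty$ for some $t>S$. This is implicit in [1], where $h_U$ is taken to be analytic.

Both $f^2[e]$ and $af[e]$ are then $E_t$-integrable, so (4) makes $h_U$ and $h_G$ continuous at $S$. By (3) and (AU),

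$$D_{i+1}-D_i\longrightarrow-2\mu S\,h_G[S]+\mu^2T\,h_U[S].$$

The increments of a bounded sequence cannot have a nonzero limit. Moreover $h_U[S]>0$, since $e$ has an everywhere positive pdf. We have recovered [1, Theorem 2].

**Theorem 2 (steady state).** *Assume (AN), (AG), and (AU). Let $D_i$ be bounded, let $s_i\to S>0$, and let $h_U[t]<\infty$ for some $t>S$. Then*

$$E_S[af[e]]=\frac{\mu T}{2}E_S[f^2[e]],\qquad\text{that is,}\qquad S=\frac{\mu T}{2}\,\frac{h_U[S]}{h_G[S]}.\tag{6}$$

## 5. THE OPTIMUM NONLINEARITY

As in [1], we optimize over solutions of (6). Call $(f,\mu,S)$ a *steady state* if $\mu>0$, $S>0$, $0<h_U[S]<\infty$, and (6) holds. Define its *gain* by

$$\gamma=\frac{\mu T}{2}\,h_G[S].$$

The gain measures the speed of adaptation at the operating point. Indeed, the contracting term in (3) equals $-(4\gamma/T)S$, just as it would for LMS with step size $2\gamma/T$.

### 5.1. Proof by orthogonality

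Fix $S>0$ and write $E$ for $E_S$.

*Step 1: the steady-state equation.* Put $g=\frac{\mu T}{2}f$. Equation (6) and the definition of the gain become

$$E[g^2[e]]=E[a\,g[e]]=\gamma S.\tag{7}$$

Thus $g[e]$, regarded as an estimate of $a$, is orthogonal to its residual $a-g[e]$.

*Step 2: the conditional mean.* Let $m[e]=E[a\mid e]$ and $\Gamma(S)=E[m^2[e]]/S$. Conditioning on $e$ gives $E[a\,k[e]]=E[m[e]\,k[e]]$ for every square-integrable $k[e]$. Taking $k=m$ shows that

$$g=m\ \text{ solves (7), with gain }\Gamma(S).\tag{8}$$

Taking $k=g$, for any solution $g$ of (7), shows that

$$E\big[(m[e]-g[e])^2\big]=S\,\Gamma(S)-2\gamma S+\gamma S=S\,\big(\Gamma(S)-\gamma\big).\tag{9}$$

*Step 3: the conditional mean is the scaled score.* The pdf of $e$ is $p_S[x]=E[\phi_S(x-v)]>0$. The derivative $\phi_S'(x)=-x\phi_S(x)/S$ is bounded, so we may differentiate under the expectation. Bayes' rule then gives Tweedie's formula:

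$$m[x]=\frac{E[(x-v)\,\phi_S(x-v)]}{p_S[x]}=-S\,\frac{p_S'[x]}{p_S[x]}.\tag{10}$$

Since a pdf on the line is not constant, $\Gamma(S)>0$. Jensen's inequality gives $\Gamma(S)\le1$. Hence (8) does describe a steady state.

Statements (8) and (9), read through (10), are the two parts of the main theorem.

**Theorem 3 (optimum nonlinearity).** *For any noise distribution, the steady states of (6) have the following properties.*

*(i) For every $\mu>0$ and $S>0$, the nonlinearity*

$$f_{\rm opt}[e]=-\frac{2S}{\mu T}\,\frac{p_S'[e]}{p_S[e]}\tag{11}$$

*has a steady state with MSE $S$ and gain $\Gamma(S)$. In particular, if $\lambda>0$ is a lower bound on the MSE, then (11) with $S=\lambda$ attains it.*

*(ii) Every steady state $(f,\mu,S)$ has gain at most $\Gamma(S)$, with equality if and only if $f$ equals (11) almost everywhere.*

*Remarks.* (1) Part (i), with $\lambda$ the Cramér–Rao bound, is the assertion proved in [1]. The factor $2\lambda/(\mu T)$ is the constant $\alpha$ of [1, (66)–(67)]. Absorbing it into the step size leaves (1).

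(2) Part (i) alone does not distinguish the score from other functions. Any $f$ with $h_U[\lambda]<\infty$ and $h_G[\lambda]>0$ solves (6) at $S=\lambda$ after multiplication by $2\lambda h_G[\lambda]/(\mu Th_U[\lambda])$. Part (ii) supplies the comparison. It is a form of the information inequality, and (9) gives the exact loss of gain.

### 5.2. The least MSE at a prescribed gain

For $\gamma_0>0$, let

$$S_*=\inf\{s>0:\Gamma(s)\ge\gamma_0\}.$$

By Theorem 3, the MSE values available with gain at least $\gamma_0$ are exactly the members of this set, and a score attains each of them.

To see when the infimum is attained, we check that $\Gamma$ is continuous. By (10),

$$s\,\Gamma(s)=\int\frac{\big(E[(x-v)\phi_s(x-v)]\big)^2}{E[\phi_s(x-v)]}\,dx .$$

For each $x$, the integrand is continuous in $s$ by bounded convergence. For $s\le t$, the Cauchy–Schwarz inequality and (4) bound it by $\sqrt{t/s}\,E[(x-v)^2\phi_t(x-v)]$, and this last expectation integrates to $t$. Dominated convergence gives continuity.

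Consequently $\Gamma(S_*)=\gamma_0$ whenever $0<S_*<\infty$. A steady state with MSE $S_*$ and gain at least $\gamma_0$ must then give equality in Theorem 3(ii).

**Corollary 1 (minimum MSE).** *Among steady states with gain at least $\gamma_0$, the infimum of the MSE is $S_*$. If $0<S_*<\infty$, it is attained exactly when $f$ equals (11) with $S=S_*$ almost everywhere, and the gain is then $\gamma_0$. If $S_*=0$, scores achieve arbitrarily small MSE. If $S_*=\infty$, there is no such steady state.*

### 5.3. Using the current error pdf

The algorithm in [1] evaluates (1) with the pdf of $e(i)$, so its nonlinearity at time $i$ is $-p_{s_i}'/p_{s_i}$. Assume that this filter satisfies (AN), (AG), and (AU), that $D_i$ is bounded, and that $s_i\to S>0$. By (8) and (10),

$$E[e_a(i)f[e(i)]]=\Gamma(s_i),\qquad E[f^2[e(i)]]=\Gamma(s_i)/s_i .$$

The increments in (3) therefore tend to $\mu\Gamma(S)(\mu T/S-2)$. This limit must vanish, so

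$$S=\mu T/2 .$$

Thus, when $0<S_*<\infty$, the step size $\mu=2S_*/T$ realizes the minimum in Corollary 1, provided the filter settles. Like [1], we assume convergence of $s_i$ and do not prove it.

### 5.4. Examples

Let $0<\gamma_0<1$.

*Gaussian noise.* For noise with zero mean and variance $\sigma_v^2>0$, we have $m[e]=Se/(S+\sigma_v^2)$ and $\Gamma(S)=S/(S+\sigma_v^2)$. The optimum algorithm is LMS, and

$$S_*=\frac{\gamma_0\,\sigma_v^2}{1-\gamma_0}.$$

*Binary noise.* If $v=\pm1$ with equal probabilities, then

$$m[e]=e-E[v\mid e]=e-\tanh(e/S).$$

Since $E[v\mid e]$ estimates $v$ at least as well as $\operatorname{sign}[e]$ does,

$$S(1-\Gamma(S))=E\big[(v-E[v\mid e])^2\big]\le4\Pr(|a|\ge1)\le8\exp\!\Big(-\frac1{2S}\Big).$$

Hence $\Gamma(S)\to1$ as $S\to0$, so the case $S_*=0$ of Corollary 1 does occur.

## 6. CONCLUSION

Under the long-filter assumptions of [1], the steady-state equation is an orthogonality condition for estimating the a priori error from the observed error. The conditional mean satisfies it, has a larger gain than any other solution with the same MSE, and is a multiple of $-p_e'/p_e$. This proves the optimum-nonlinearity theorem of [1] and extends the comparison to all square-integrable nonlinearities.
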